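\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Nwc}{N_{\mathrm{wc}}}
\newcommand{\Nmaj}{N_{\mathrm{maj}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{Puncturing Two Positions: A Short Proof of the Binary
Reconstruction Threshold for Fixed-Weight Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a binary sequence of length~$k$ from distinct
copies that each contain exactly~$t$ substitution errors, where
$1\leq t<\frac{k}{2}$. Papadopoulou, Yehezkeally, Rameshwar and
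Wachter-Zeh (2026) proved that $2\binom{k-2}{t-1}+1$ copies are
necessary and sufficient in the worst case, by computing the size of
every intersection of two Hamming spheres of radius~$t$ and maximizing
the resulting expression. We prove the same theorem without either
step. Deleting one position where the centres differ, and one where
they agree, maps the intersection injectively into a union of two
spheres of radius~$t-1$ in length~$k-2$. We also derive their
early-termination rule for majority-vote decoding of an odd number of
copies from a single inequality.
\end{abstract}

\begin{IEEEkeywords}
Sequence reconstruction, Hamming spheres, puncturing, majority-vote.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} Levenshtein's sequence reconstruction
problem~\cite{Lev01}, a receiver holds several distinct corrupted
copies of one sequence and must identify the original. The number of
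copies needed is one more than the largest number of outputs that two
different inputs can share. Levenshtein found this number for channels
making at most~$t$ substitutions, and showed that a majority-vote in
each position attains it. Later work treats deletions~\cite{GY18}, the
design of reconstruction codes~\cite{CKNY20}, conditions involving the
distances between the copies~\cite{WYZ26}, and intersections of several
Hamming balls~\cite{JLLP26}.

The channel that makes \emph{exactly}~$t$ substitutions in each copy
was proposed in~\cite{PRW24}. For binary sequences of length~$k$ and
$1\leq t<\frac{k}{2}$, Papadopoulou, Yehezkeally, Rameshwar and
Wachter-Zeh~\cite[Th.~2]{PYRW26} showed that its worst-case threshold
is $2\binom{k-2}{t-1}+1$, and concluded that majority-vote is
suboptimal when $t\geq2$. Their proof, the only one we know for this
whole range, counts the outputs shared by two inputs as a function of
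their distance. This function need not be monotone, and most of the
effort goes into locating its maximum.

In this note we prove their theorem, for the same parameters, by an
injection that works in the same way at every distance. Verifying it
amounts to inspecting the four possible values of two bits. The
theorems below are due to the cited authors; our contribution is the
shorter argument.

Section~\ref{sec:setup} fixes the model and reviews the earlier proof.
Section~\ref{sec:proofs} proves the threshold, deduces the
suboptimality of majority-vote, and gives a short proof of the
early-termination rule of~\cite[Th.~3]{PYRW26}.

\section{Preliminaries \& System Setup}\label{sec:setup}

\subsection{Notation}

Vectors over the binary field $\Ftwo$ are set in bold, $\by[j]$ is
entry~$j$ of~$\by$, and $\dH$ is the Hamming distance. For a binary
vector~$\bu$, the sphere $S_r(\bu)$ consists of the vectors of the same
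length at distance exactly~$r$ from~$\bu$. If that length is~$n$, then
$|S_r(\bu)|=\binom{n}{r}$.

\subsection{Channel Model}

Throughout, $k$ and $t$ are integers with $1\leq t<\frac{k}{2}$.

\begin{definition}
On input $\bu\in\Ftwo^k$, the \emph{exact-$t$-substitution channel}
delivers an arbitrary set of $N$ distinct vectors
$\by_1,\ldots,\by_N\in S_t(\bu)$. The \emph{worst-case threshold}
$\Nwc$ is the least~$N$ for which some decoder returns~$\bu$ for every
input~$\bu$ and every such output-set.
\end{definition}

Such a decoder exists if and only if no $N$-set lies in two spheres of
radius~$t$ with different centres. Hence, as in~\cite{Lev01,PYRW26},
\begin{align}\label{eq:Nwc}
  \Nwc = 1+\max_{\bu\neq\bv}\,|S_t(\bu)\cap S_t(\bv)|.
\end{align}

\subsection{Known Results}

For odd~$N$, the \emph{bit-wise majority-vote decoder} returns the
vector $\hat{\bu}$ whose entry~$j$ is the more frequent bit among
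$\by_1[j],\ldots,\by_N[j]$. We record its threshold for comparison.

\begin{theorem}[{\cite[Th.~1]{PRW24}}]\label{th:maj}
For $1\leq t<\frac{k}{2}$, the worst-case threshold of the bit-wise
majority-vote decoder on this channel is
$\Nmaj=2\binom{k-1}{t-1}+1$.
\end{theorem}

The evaluation of~\eqref{eq:Nwc} in~\cite{PYRW26} has three steps.
First, a lemma shows that intersecting spheres have centres at an even
distance~$2d$, with $1\leq d\leq t$, and yields the intersection size
\begin{align*}
  f_{k,t}(d)=\binom{2d}{d}\binom{k-2d}{t-d}.
\end{align*}
Second, a ratio computation shows that $f_{k,t}(d)/f_{k,t}(1)$ is
non-increasing in~$k$, which reduces the problem to $k=2t+1$. Third,
another ratio computation shows that $f_{2t+1,t}(d)$ falls and then
rises with~$d$, and its two end values are compared. For instance,
$f_{7,3}$ takes the values $20,18,20$.

A related extremal problem was solved by Ahlswede, Aydinian and
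Khachatrian~\cite{AAK03}, who determined how many binary vectors of a
given weight can lie in a real subspace of a given dimension. For
$\bv\neq\bzero$, the set $S_t(\bzero)\cap S_t(\bv)$ lies in a
hyperplane through the origin, so their result bounds its size by
$\binom{k-1}{t}=\frac{k-1}{t}\binom{k-2}{t-1}$. This is sharp for the
present problem only when $k=2t+1$.

None of the results in this subsection is used in our proofs.

\section{Reconstruction Guarantees: Short Proofs}\label{sec:proofs}

\subsection{The worst-case threshold by puncturing}

We bound the size of a set by deleting positions whose values can be
recovered from the rest. This device is classical: it underlies the
Singleton bound~\cite{Sin64} and Odlyzko's bound on the number of sign
vectors in a subspace~\cite{Odl88}. The point here is that a suitable
pair of positions also confines what remains to two smaller spheres.

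\begin{theorem}[{\cite[Th.~2]{PYRW26}}]\label{th:main}
For $1\leq t<\frac{k}{2}$, the worst-case threshold of the
exact-$t$-substitution channel on $\Ftwo^k$ is
\begin{align*}
  \Nwc=2\binom{k-2}{t-1}+1.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $\bu\neq\bv$, and suppose that
$A\triangleq S_t(\bu)\cap S_t(\bv)$ is nonempty. Then
$0<\dH(\bu,\bv)\leq 2t<k$, so $\bu$ and $\bv$ differ in some position
and agree in another. After a translation and a permutation of
positions, we may assume that $\bu$ begins with~$00$ and $\bv$ begins
with~$10$.

Let a prime denote deletion of the first two positions. For $\by\in A$,
subtracting the contribution of those positions from
$\dH(\by,\bu)=\dH(\by,\bv)=t$ gives
\begin{align*}
  \renewcommand{\arraystretch}{1.2}
  \begin{array}{c|cccc}
    \by\text{ begins with} & 00 & 10 & 01 & 11\\ \hline
    \dH(\by',\bu') & t   & t-1 & t-1 & t-2\\
    \dH(\by',\bv') & t-1 & t   & t-2 & t-1
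  \end{array}
\end{align*}
The four pairs of distances are distinct, so $\by'$ determines the two
deleted bits, and $\by\mapsto\by'$ is injective on~$A$. Every pair
contains $t-1$, so $\by'\in S_{t-1}(\bu')\cup S_{t-1}(\bv')$. These
two spheres lie in $\Ftwo^{k-2}$, and therefore
$|A|\leq2\binom{k-2}{t-1}$.

The bound is attained by $\bu=\bzero$ and $\bv=(1,1,0,\ldots,0)$,
since their spheres share all vectors
\begin{align}\label{eq:tight}
  (1,0,\bz),\ (0,1,\bz),\qquad
  \bz\in\Ftwo^{k-2}\text{ of weight }t-1.
\end{align}
The theorem now follows from~\eqref{eq:Nwc}.
\end{IEEEproof}

\begin{example}
Take $k=5$, $t=2$, $\bu=00\,000$ and $\bv=10\,111$. The common outputs
are
\begin{align*}
  &10\,100,\quad 10\,010,\quad 10\,001,\\
  &00\,011,\quad 00\,101,\quad 00\,110.
\end{align*}
Puncturing turns the first row into $S_1(000)$ and the second into
$S_1(111)$.
\end{example}

\begin{remark}
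The upper bound uses $t<\frac{k}{2}$ only to find a position where the
centres agree. At $k=2t$, complementary centres have no such position,
and their spheres coincide.
\end{remark}

Adding one vector to~\eqref{eq:tight} recovers the suboptimality of
majority-vote found in~\cite{PYRW26}, without recourse to
Theorem~\ref{th:maj}.

\begin{corollary}
For $2\leq t<\frac{k}{2}$, there is an output-set of size $\Nwc$ on
which bit-wise majority-vote fails.
\end{corollary}

\begin{IEEEproof}
Transmit $\bzero$, and deliver the vectors~\eqref{eq:tight} together
with one vector of weight~$t$ that begins with~$11$. More than half of
these $\Nwc$ outputs begin with~$1$.
\end{IEEEproof}

\subsection{Early termination of majority-vote decoding}

The second guarantee of~\cite{PYRW26} is that the majority-vote decoder
can recognize its own success. It is proved there through a system of
equations in the multiplicities of the $2^N$ possible columns of the
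output matrix. We use instead the folklore fact that the majority of an
odd number of vectors is the unique minimizer of the total distance to
them. The proof below includes the verification of this fact in the
form we need.

\begin{theorem}[{cf.~\cite[Th.~3]{PYRW26}}]\label{th:stop}
Let $N$ be odd, and let $\hat{\bu}$ be the bit-wise majority of
$\by_1,\ldots,\by_N\in S_t(\bu)$. If $\dH(\by_i,\hat{\bu})=t$ for
every~$i$, then $\hat{\bu}=\bu$.
\end{theorem}

\begin{IEEEproof}
Let $c_j$ be the number of outputs that differ from~$\bu$ in
position~$j$. Counting disagreements position by position,
\begin{align*}
  \sum_{i=1}^{N}\dH(\by_i,\hat{\bu})
  =\sum_{j=1}^{k}\min\{c_j,N-c_j\}
  \leq\sum_{j=1}^{k}c_j=Nt.
\end{align*}
By hypothesis equality holds, so $c_j\leq N-c_j$ for every~$j$. As $N$
is odd, $c_j<\frac{N}{2}$, and every position is decoded correctly.
\end{IEEEproof}

\section{Conclusion}

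For $1\leq t<\frac{k}{2}$, we obtained the binary threshold
$2\binom{k-2}{t-1}+1$ of~\cite{PYRW26} from one injection. The proof
accounts for the shape of the formula: two positions are deleted, and
on those positions every common output is at distance exactly one from
one of the two candidate inputs. The suboptimality of majority-vote for
$t\geq2$, and its early-termination rule for odd~$N$, each take a few
further lines. We have not addressed the conjectures of~\cite{PYRW26}
on weighted majority-vote decoding.

\begin{thebibliography}{10}

\bibitem{Lev01}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{GY18}
R.~Gabrys and E.~Yaakobi, ``Sequence reconstruction over the deletion
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4,
pp.~2924--2931, 2018.

\bibitem{CKNY20}
K.~Cai, H.~M. Kiah, T.~T. Nguyen, and E.~Yaakobi, ``Coding for sequence
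reconstruction for single edits,'' arXiv:2001.01376, 2020.

\bibitem{WYZ26}
C.~Wang, E.~Yaakobi, and Y.~Zhang, ``Sequence reconstruction for
substitution channel: New sufficient conditions and algorithms,''
arXiv:2606.05454, 2026.

\bibitem{JLLP26}
V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``The
size of the intersection of $q$-ary Hamming balls,'' arXiv:2606.09158,
2026.

\bibitem{PRW24}
V.~Papadopoulou, V.~A. Rameshwar, and A.~Wachter-Zeh, ``On the expected
number of views required for fixed-error sequence reconstruction,'' in
\emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2024.

\bibitem{PYRW26}
V.~Papadopoulou, Y.~Yehezkeally, V.~A. Rameshwar, and A.~Wachter-Zeh,
``When majority-vote fails: Sequence reconstruction under fixed-weight
substitutions,'' arXiv:2610.30001, 2026.

\bibitem{AAK03}
R.~Ahlswede, H.~Aydinian, and L.~Khachatrian, ``Maximum number of
constant weight vertices of the unit $n$-cube contained in a
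$k$-dimensional subspace,'' \emph{Combinatorica}, vol.~23, no.~1,
pp.~5--22, 2003.

\bibitem{Sin64}
R.~C. Singleton, ``Maximum distance $q$-nary codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~10, no.~2, pp.~116--118, 1964.

\bibitem{Odl88}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$
vectors,'' \emph{J. Combin. Theory Ser.~A}, vol.~47, no.~1,
pp.~124--133, 1988.

\end{thebibliography}

\end{document}
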